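\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ecost}{\texttt{eCost}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\plog}{polylog}

\title{Exact Simplicial Depth Ranking of Trimmed Random Samples,\\ with an Exponent Independent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial depth orders multivariate data from the center outward. For $n$ points in a fixed dimension $d\ge3$, the best known guarantee for obtaining this order is $O(n^d)$ time, by computing every depth. \citet{BL} proposed bandit sampling instead. Its cost is governed by the gaps between depths, for which they assumed a law. We prove a law for the gaps, and with it remove the dimension from the exponent.

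Suppose the data are i.i.d.\ from a density that is bounded, decays at least at an integrable polynomial rate, and is locally bounded below inside a convex support. No smoothness is required. For any fixed $\alpha,\gamma>0$, with high probability, the deepest $(1-\alpha)n$ points can be found and put in their \emph{exact} order in time $O(n^{8+\gamma})$, in every fixed dimension. If the distribution is also angularly symmetric, as Gaussians are, the time is $\tilde O(n^4)$.

In the worst case there is no such gain. A randomized algorithm that sees the data only through orientation or point-in-simplex tests needs $\Omega(n^d)$ tests to find the deepest data point, and $\Omega(n^{d-1})$ tests to compute one depth. This proves two conjectured bounds within that model. Under the randomized Exponential Time Hypothesis, no algorithm of any kind finds the deepest data point with a worst-case exponent independent of $d$.
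\end{abstract}

\noindent\textbf{Keywords:} data depth, simplicial depth, multi-armed bandits, anti-concentration, average-case complexity

\section{Introduction and Background}

The simplicial depth of a point with respect to $n$ observations in $\R^d$ is the probability that $d+1$ observations chosen at random enclose it \citep{Liu}. Sorting the observations by depth gives a multivariate version of order statistics, on which medians, trimmed means and rank procedures can be built \citep{LPS}. These procedures use the order of the depths and not their values.

\citet{BL} turned this remark into an algorithm. They treat each observation as a bandit arm, pull an arm by testing a random simplex, and refine each depth only as far as the task requires. The saving depends entirely on the gaps between the depths, and two distinct depths can differ by as little as $\binom n{d+1}^{-1}$. Their work therefore leaves two questions. Do statistical samples actually have large gaps? And is finding the order easier than computing the values in the worst case as well?

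We show that samples from a broad class of distributions do have large gaps. Away from the fringe of the sample, the smallest gap is at least a fixed power of $1/n$, however large the dimension. We answer the second question in the negative for algorithms based on orientation tests.

The remainder of this section reviews earlier work. Section~\ref{sec:form} gives the setting and collects the results in Table~\ref{tab}. Section~\ref{sec:alg} presents the algorithm, its guarantees and the lower bounds. Section~\ref{sec:disc} explains the main idea and the limits of the results, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\subsection{Related Work on Data Depth}

One simplicial depth can be computed in time $O(n\log n)$ in the plane \citep{GSW,RR}, $O(n^2)$ for $d=3$ \citep{CO}, and $O(n^{d-1})$ for every $d\ge3$ \citep{PWW}. \citet{ASS} conjecture that $\Omega(n^{d-1})$ time is necessary, and prove that the problem is W[1]-hard in the parameter $d$. They also give a $(1+\epsilon)$-approximation in time $\tilde O(n^{d/2+1})$ for constant $\epsilon$, which does not determine the exact order. The classical way to find the deepest observation is to compute all $n$ depths. As \citet{BL} recall, a conjecture going back to \citet{GSW} holds that this is optimal when all depths are wanted.

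The limit theory of sample simplicial depth describes fluctuations of order $n^{-1/2}$, or $n^{-1}$ at degenerate points \citep{Dum,ACG,JNW}. This is too coarse for our purpose, since even $n$ independent uniform variables have a smallest spacing of order $n^{-2}$.

\subsection{Related Work on Multi-Armed Bandits}

Successive elimination spends about $\Delta^{-2}$ pulls on an arm with gap $\Delta$ \citep{EMM}, and extends to ranking \citep{KZ}. \citet{BL} cap this cost by switching to exact computation. Assuming that the gaps to the deepest point are i.i.d.\ with distribution function $t^a$, they bound the expected cost of finding that point by $\tilde O(n^{d-(d-1)a/2})$ for $a<2$ and by $\tilde O(n)$ for $a\ge2$. They support the assumption with planar simulations. Sequential Monte Carlo methods for depth are also studied by \citet{GKN}.

Our algorithm is a direct variant of that of \citet{BL}, and we claim no novelty for it. The contribution is the analysis of its gaps.

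\subsection{Anti-Concentration as a Computational Tool}

That randomness separates the best solution from its competitors, so that approximation yields an exact answer, is the idea of the isolation lemma \citep{MVV} and of the winner gaps of \citet{BV}. Those arguments concern linear objectives with independent coefficients, whereas a difference of two depths is a discontinuous $U$-statistic of order $d+1$. We use decoupling, as \citet{CTV} do for quadratic forms. We also use the principle that a mixed derivative controls sublevel sets \citep{CCW}.

Our lower bounds use the collapsible simplices of \citet{ES} and \citet{Eri}. See \citet{MOP} for recent bounds on halfspace problems in the same model. The additional difficulty here is to give $\Omega(n)$ points almost the same, maximal, depth.

\section{Problem Formulation}\label{sec:form}

The dimension $d\ge2$ is fixed. The data $X_1,\dots,X_n$ are in general position, meaning that no $d+1$ of them lie on a hyperplane. Upper bounds count arithmetic operations, and $\tilde O$ hides powers of $\log n$.

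\begin{defn}
The sample simplicial depth of $x\in\R^d$ is
\[
D_n(x)=\binom n{d+1}^{-1}\#\big\{T\subseteq[n]:\ |T|=d+1,\ x\in\conv\{X_j:j\in T\}\big\}.
\]
\end{defn}

Write $\mu_i=D_n(X_i)$, and let $\mu_{(k)}$ be the $k$th largest of these numbers. The \emph{ranking problem} is to list the $k$ deepest observations in order of decreasing depth, with exact ties broken arbitrarily. The case $k=1$ asks for the \emph{simplicial median}.

\begin{defn}\label{def:reg}
A distribution $P$ on $\R^d$ is \emph{regular} if it has a density $f$ such that
\begin{enumerate}
\item[(i)] $f(z)\le C(1+|z|)^{-d-a}$ for some $C,a>0$;
\item[(ii)] for some open convex set $\Omega$, possibly all of $\R^d$, the density vanishes outside $\Omega$ and is bounded away from zero on each compact subset of $\Omega$.
\end{enumerate}
It is \emph{angularly symmetric} if, for some center $o$, the vector $(X-o)/|X-o|$ has the same law as its negative when $X\sim P$.
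\end{defn}

Regular distributions include all log-concave densities, the multivariate $t$ and Cauchy laws, and finite mixtures of nondegenerate Gaussians. The density may be discontinuous and multimodal, and nothing is assumed about the shape of the population depth.

\subsection{Results and Contributions}

Table~\ref{tab} lists the results. The upper bounds improve on $O(n^d)$ for $d\ge9$ in general and for $d\ge5$ under symmetry. Their constants depend on $d$, $P$, $\alpha$ and $\gamma$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
 & Data & Task & Bound\\\hline
Theorem~\ref{thm:main} & i.i.d., regular & rank the deepest $(1-\alpha)n$ & time $O(n^{8+\gamma})$\\\hline
Theorem~\ref{thm:main} & also angularly symmetric & rank the deepest $(1-\alpha)n$ & time $\tilde O(n^4)$\\\hline
Theorem~\ref{thm:lower} & worst case & simplicial median & $\Omega(n^d)$ orientation tests\\\hline
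Theorem~\ref{thm:lower} & worst case & one exact depth & $\Omega(n^{d-1})$ orientation tests
\end{tabular}
\caption{Results in fixed dimension $d$. The upper bounds hold with high probability over the sample, for any fixed $\alpha,\gamma>0$.}\label{tab}
\end{table}

\section{Proposed Algorithm}\label{sec:alg}

Algorithm~\ref{alg} keeps a confidence interval $J_i$ for each depth. It stops sampling a point once that point's place in the order is known, or once the point is known not to be among the deepest $k$. If a round would cost more per point than exact computation, it computes the remaining depths exactly. The cost of one exact depth is $\ecost=O(n^{d-1}+n\log n)$. The algorithm needs no knowledge of $P$.

\begin{algorithm}[h]
\caption{\texttt{Adaptive Depth Ranking}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data $X_1,\dots,X_n$, integer $k$, error probability $\delta\le1/2$
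\State $S\gets[n]$, $r\gets0$
\While{$S\ne\emptyset$}
\State $r\gets r+1$, $\epsilon_r\gets2^{-r}$, $t_r\gets\lceil\epsilon_r^{-2}\log(4nr^2/\delta)\rceil$
\If{$t_r>\ecost$}
\State Compute $\mu_i$ exactly and set $J_i\gets\{\mu_i\}$ for all $i\in S$; \textbf{break}
\EndIf
\State Draw $t_r$ independent uniform $(d+1)$-subsets of the data
\State For $i\in S$, let $\hat\mu_i$ be the fraction enclosing $X_i$, and set $J_i\gets[\hat\mu_i-3\epsilon_r,\hat\mu_i+3\epsilon_r]$
\State \emph{Discard} each $i\in S$ for which at least $k$ of $J_1,\dots,J_n$ lie entirely above $J_i$
\State \emph{Settle} each other $i\in S$ for which $J_i$ meets no $J_j$ with $j\in S\setminus\{i\}$
\State Remove the discarded and settled points from $S$
\EndWhile
\State \Return the first $k$ undiscarded points, by decreasing midpoint of $J_i$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

The algorithm is correct with probability $1-\delta$ on every data set in general position. The distribution matters only for its running time.

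\begin{thm}[Main result]\label{thm:main}
Fix $d\ge2$, a regular distribution $P$ on $\R^d$, and $\alpha,\gamma\in(0,1)$. With probability tending to one, an i.i.d.\ sample of size $n$ from $P$ has the following property. For every $k\le(1-\alpha)n$ and $\delta\le1/2$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns the $k$ deepest points in their exact order within time
\[
O\big(n^{8+\gamma}\log(1/\delta)\big).
\]
If $P$ is also angularly symmetric, the bound is $\tilde O\big(n^4\log(1/\delta)\big)$.
\end{thm}

The theorem rests on the following law for the gaps.

\begin{thm}[Gap law]\label{thm:gap}
Fix $d\ge5$, a regular $P$, a compact set $K\subset\Omega$, and $\gamma>0$. For an i.i.d.\ sample from $P$, all large $n$ and all $\epsilon\ge n^{-5}$,
\[
\P\big(X_1,X_2\in K,\ |\mu_1-\mu_2|\le\epsilon\big)\le n^{2+\gamma}\epsilon .
\]
\end{thm}

In particular, for every $\gamma>0$, with probability tending to one the depths of all observations in $K$ are distinct and more than $n^{-4-\gamma}$ apart.

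\subsection{Sharper Gaps under Symmetry}

Angular symmetry is the setting in which \citet{Liu} showed that the population depth decreases along rays from the center. In this setting near ties are, up to logarithms, no more likely than for independent uniform variables.

\begin{thm}\label{thm:sym}
Fix $d\ge5$, a regular and angularly symmetric $P$, and a compact set $K\subset\Omega$. There is a constant $C$ such that for an i.i.d.\ sample from $P$, all large $n$ and all $\epsilon\ge n^{-3}$,
\[
\P\big(X_1,X_2\in K,\ |\mu_1-\mu_2|\le\epsilon\big)\le(\log n)^C\epsilon .
\]
\end{thm}

\subsection{Worst-Case Lower Bounds}

An \emph{orientation test} names $d+1$ data points and returns the sign of the oriented volume of their simplex. One arm pull can be carried out with $d+2$ such tests. The model therefore includes every rule for choosing which simplices to test, including correlated and adaptive rules.

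\begin{thm}\label{thm:lower}
Consider randomized algorithms that are correct with probability at least $2/3$ on every input in general position.
\begin{enumerate}
\item[(a)] Fix $d\ge2$, and suppose the algorithm accesses the data only through orientation tests. In the worst case, it makes $\Omega(n^d)$ tests in expectation to find a simplicial median, and $\Omega(n^{d-1})$ to compute the depth of a specified data point.
\item[(b)] Assume the randomized Exponential Time Hypothesis. Even with full access to rational coordinates of $O_d(\log n)$ bits, there is no constant $C$ such that a simplicial median can be found in time $O_d(n^C)$ for every fixed $d$.
\end{enumerate}
\end{thm}

The bounds in (a) match the known running times, up to a logarithm when $d=2$. In this model, merely naming the deepest point costs as much as the known algorithms spend on all $n$ depths.

\section{Discussion}\label{sec:disc}

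\subsection{Why the Depths Separate}

To separate the depths of two observations $x$ and $y$, slide a third observation $z$ along its ray from $y$. The depth of $y$ does not change at all. Seen from $x$, the direction of $z$ turns along a great circle. This might change the depth of $x$, but without further assumptions the gains and losses can cancel.

The interaction of $z$ with a fourth observation $w$ does not cancel. Suppose the direction of $w$ lies on the same great circle. A simplex with vertices $z$ and $w$ contains $x$ exactly when the cone of its other vertices meets the arc opposite to the arc from $z$ to $w$. The number of such simplices is therefore
\[
|\Phi(s)-\Phi(t)|,
\]
where $s,t$ are the angles of $z,w$ and $\Phi$ is increasing. Moving $w$ from one side of $z$ to the other reverses the slope of this term. So the depth of $x$ cannot be flat in $s$ for both positions of $w$. The proof uses about $\log^2n$ such pairs, each lying only approximately on the great circle, to make the failure probability small enough for a union bound over all $x,y$.

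\subsection{Scope of the Results}

Theorem~\ref{thm:main} leaves the shallowest $\alpha n$ points unordered, because our argument needs a ball of positive density around each point being ranked. It does not compute the exact depth values. It is also asymptotic: the proof requires a sample size that grows very quickly with $d$, and we make no claim about practical running times. Finally, the tight exponents of Theorem~\ref{thm:lower}(a) are proved only for orientation tests. For unrestricted algorithms we prove only the conditional statement (b).

\section{Concluding Remarks}\label{sec:conc}

\citet{BL} argued that ordering points by depth should be cheaper than computing their depths. For regular random samples, with an arbitrarily small fixed fraction trimmed, adaptivity indeed replaces the exponent $d$ by an absolute constant. For worst-case data and orientation tests it leaves the exponent unchanged.

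We do not know the best exponents in Theorem~\ref{thm:main}, or whether the extra factor $n^2$ in Theorem~\ref{thm:gap} can be reduced. It is also open whether the outermost points can be ranked with an exponent independent of $d$.

\appendix
\section{Proofs}\label{app}

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\plog n$ is a fixed power of $\log n$. We ignore events of probability zero. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. All such estimates are uniform over the points $x,y\in K$ on which we condition.

We use the inequality of \citet{VC} in the following form. For a class of sets of bounded VC dimension, w.o.p.\ the number of sample points in every set is within $\frac14\sqrt n\log n$ of its mean.

Let $\sigma_i$ be the number of simplices that contain $X_i$ and have their vertices among the other observations. Then $\binom n{d+1}\mu_i=\sigma_i+\binom{n-1}d$, so $|\mu_1-\mu_2|\le\epsilon$ implies
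\begin{equation}\label{eq:tie}
|\sigma_1-\sigma_2|\le\epsilon n^{d+1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We start with the usual instance-dependent bound, following \citet{BL}.

\begin{lem}\label{lem:inst}
Let $\Delta_i=\max\{\min_{j\ne i}|\mu_i-\mu_j|,\ \mu_{(k)}-\mu_i\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} is correct and takes time
\[
O\Big(n\log^2n+\sum_{i=1}^n\min\{\Delta_i^{-2}\log(n/\delta),\ \ecost\}\Big).
\]
\end{lem}

\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate in every round $r$ is within $\epsilon_r$ of its mean. The interval of round $r$ then contains $[\mu_i-2\epsilon_r,\mu_i+2\epsilon_r]$ and lies inside $[\mu_i-4\epsilon_r,\mu_i+4\epsilon_r]$. Hence the successive intervals of a point are nested and contain its depth.

A discarded point is strictly shallower than $k$ others. At termination, the interval of a settled point is disjoint from those of all other undiscarded points, and the remaining undiscarded points have exact values. This proves correctness.

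Let $i\in S$ in a round with $8\epsilon_r<\Delta_i$. If $|\mu_i-\mu_j|>8\epsilon_r$ for all $j\ne i$, then $i$ is settled or discarded. Otherwise $\mu_{(k)}-\mu_i>8\epsilon_r$. Each of the $k$ deepest points is either still in $S$ or was settled while $i$ was in $S$. In both cases its interval lies above $J_i$, so $i$ is discarded. The $t_r$ grow geometrically, and there are $O(\log n)$ rounds, each with $O(n\log n)$ bookkeeping.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d\le4$, Lemma~\ref{lem:inst} gives $O(n^4)$ outright, so let $d\ge5$.

Choose a compact set $K_0\subset\Omega$ with $P(K_0)>1-\alpha$. Each point of $K_0$ has a neighborhood contained in every simplex that takes one vertex from each of $d+1$ suitable disjoint balls in $\Omega$. By compactness and the law of large numbers, there is $\tau>0$ such that, with probability tending to one, $\mu_{(k)}\ge2\tau$ for all $k\le(1-\alpha)n$. Points with $\mu_i<\tau$ then have $\Delta_i\ge\tau$ and cost $O(n\log(n/\delta))$ in total.

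A simplex containing $X_i$ has a vertex in each closed halfspace containing $X_i$. So if $\mu_i\ge\tau/2$, each such halfspace holds at least $\tau n/(2d+2)$ observations. By the VC inequality, w.o.p.\ all these $X_i$ lie in
\[
K=\{x:\ P(H)\ge\tau/(4d+4)\text{ for every closed halfspace }H\ni x\}.
\]
This set is compact, and it lies in $\Omega$ because $\Omega$ is open and convex. It remains to bound $\sum|\mu_i-\mu_j|^{-2}$ over pairs of observations in $K$.

Put $Q=n^{2+\gamma/3}$ in general, and $Q=(\log n)^C$ under symmetry. Let $\epsilon_0=1/(n^2Q\log n)$. By Theorems~\ref{thm:gap} and~\ref{thm:sym}, for $\epsilon\ge\epsilon_0$ the expected number of pairs with gap at most $\epsilon$ is at most $n^2Q\epsilon$. So with probability at least $1-1/\log n$, every gap exceeds $\epsilon_0$. Summing over dyadic scales, the gaps above $\epsilon_0$ contribute $O(n^2Q/\epsilon_0)$ in expectation. By Markov's inequality the sum is $O((n^2Q\log n)^2)$ with probability tending to one. Lemma~\ref{lem:inst} now gives both bounds.
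\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

We need two lemmas. The first says that even very short segments are crossed by many simplices.

\begin{lem}\label{lem:cross}
Fix $p\ge2$ and $c_0,r>0$. Take at least $n/2$ independent points of $\R^p$, each with law at least $c_0$ times Lebesgue measure on the ball of radius $r$ about the origin. Let $L$ be a fixed segment starting at the origin, of length $\ell\in[n^{1-p},1/n]$. Then w.o.p.\ at least $\ell n^p/(\log n)^{2p+1}$ of the $p$-subsets have a convex hull that crosses $L$ and a normal within angle $1/100$ of $L$.
\end{lem}

\begin{proof}
Call the direction of $L$ vertical. In the horizontal hyperplane take a regular simplex with $p$ vertices, centered at the origin, of circumradius $r/2$. Center at each vertex a vertical cylinder of radius and half-height $\kappa$, for a small constant $\kappa$.

Choose one uniform point in each cylinder. Their convex hull has an almost vertical normal. It meets the vertical axis at height $\sum_j\lambda_jh_j$, where the heights $h_j$ are independent and uniform on $[-\kappa,\kappa]$. The weights $\lambda_j\ge1/(2p)$ sum to one and depend only on the horizontal coordinates. Given the weights, the sum is symmetric and unimodal on $[-\kappa,\kappa]$, so the hull crosses $L$ with probability at least $\ell/(2\kappa)$. Given all the points but one, this probability is at most $C\ell$.

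Write the law of each sample point as a mixture with a uniform component on each cylinder. W.o.p.\ we obtain $\lceil\log^2n\rceil$ disjoint groups, each with $M=\lfloor cn/\log^2n\rfloor$ independent uniform points per cylinder. In one group, the number of crossing choices has mean $\nu\ge c\ell M^p\to\infty$. At most $pM^{2p-1}$ ordered pairs of choices overlap, so its variance is at most $\nu+C\nu^2/M$. By Chebyshev's inequality the number exceeds $\nu/2$ with probability at least $1/2$. The groups are independent, so w.o.p.\ this happens in one of them.
\end{proof}

The second lemma handles error terms that are small in total but discontinuous. From now on $m=\lceil\log^2n\rceil$. Let $I_1,\dots,I_m\subset[0,\pi]$ be intervals. Call a function on $\prod_iI_i$ \emph{$V$-simple} if it depends on at most $d+1$ coordinates and is a sum of at most $V$ terms $\pm\mathbf 1_E$, where each $E$ is semialgebraic and meets every axis-parallel line in an interval.

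\begin{lem}\label{lem:lip}
Fix $\zeta>0$. Let $s$ have independent coordinates $s_i\in I_i$ with densities at most $Cm$. Let $\mathcal G$ be a family of at most $\plog n$ functions, each $V$-simple. There are sets $G_I\subseteq\prod_iI_i$, one for each $I\subseteq[m]$, with the following properties.
\begin{enumerate}
\item[(a)] If $s',s''\in G_I$ agree outside $I$, then $\sum_{g\in\mathcal G}|g(s')-g(s'')|\le Vn^\zeta\|s'-s''\|_\infty$.
\item[(b)] W.o.p.\ there is a set $J$ of $O(\log n)$ indices such that $s\in G_I$ for every $I$ disjoint from $J$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the Lusin-type theorem for functions of bounded variation \citep[Theorem 5.34]{AFP}: for each $\Lambda>0$, a compactly supported function on $\R^j$ of total variation $W$ is $\Lambda$-Lipschitz outside a set of measure at most $C_jW/\Lambda$. The exceptional set can be taken to consist of the non-Lebesgue points and a superlevel set of the maximal function of the variation measure. It therefore depends measurably on parameters.

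Let $A_g$ be the set of coordinates on which $g$ depends. For nonempty $B\subseteq A_g$, freeze the coordinates outside $B$ and extend $g$ by zero. The resulting function has total variation at most $CV$. Apply the theorem with $\Lambda=Vn^\zeta/|\mathcal G|$, and let $E(g,B)$ be the event that $s_B$ is exceptional. This event depends only on $s_{A_g}$. Given the coordinates outside $B$, it has probability at most $n^{-\zeta}\plog n$. Let $G_I$ be the set on which no event $E(g,I\cap A_g)$ with $I\cap A_g\ne\emptyset$ occurs. Then (a) holds.

For (b), start with $J=\emptyset$. While some $E(g,B)$ occurs with $B\cap J=\emptyset$, add $A_g$ to $J$. Along any possible sequence of steps, the earlier events do not depend on the coordinates $s_B$ of the current step. There are $\plog n$ choices per step. So $\lceil\log n\rceil$ steps occur with probability at most $(n^{-\zeta}\plog n)^{\log n}$.
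\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Condition on $X_1=x$ and $X_2=y$, distinct points of $K$, and let $p(x,y)$ be the conditional probability of \eqref{eq:tie}. Choose $r>0$ so that $f\ge c$ within distance $2r$ of $K$.

\medskip\noindent\emph{Step 1: cells.}
Move the origin to $x$, and put $\rho=|y|$ and $u=y/\rho$. A point off the line $\R u$ has direction
\[
\theta(s,\phi)=(\cos s)\,u+(\sin s)\,\phi ,
\]
with \emph{angle} $s\in(0,\pi)$ and \emph{meridian} $\phi$, a unit vector orthogonal to $u$. Moving along a ray from $y$ preserves the meridian. Put
\[
\eta=n^{-1/(4d)},\qquad \beta=\eta^{1/3},\qquad \lambda=n^{d-1}/(\log n)^{2d}.
\]
Fix any meridian $\phi_0$ and any $s_0\in\{\pi/3,2\pi/3\}$.

In the half-plane of $\phi_0$, take the $m$ points $r\theta(s_0+i/(100m),\phi_0)$, $i\in[m]$. Center at each a rectangle in polar coordinates about $y$, with radial and angular sides $\kappa/m$ for a small constant $\kappa$. Rotate the $i$th rectangle about $\R u$ through all meridians within distance $\eta$ of $\phi_0$, obtaining a \emph{cell} $B_i$.

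The rectangles have diameter at most $C\kappa/m$ and area at least $c/m^2$. So the cells lie within $2r$ of the origin and have volume at least $c\eta^{d-2}/m^2\ge n^{-1/3}$. Their angles range over disjoint intervals $I_1<\dots<I_m$, all within $1/50$ of $s_0$.

For a uniform point $z\in B_i$, the angle is independent of the meridian and has density at most $Cm$. Along the ray $z=y+\varrho\,\theta(\psi,\phi)$ we have $ds/d\varrho=\rho\sin\psi/|z|^2\ge c\rho$. Given the ray, $\varrho$ has density at most $Cm$. Hence
\begin{equation}\label{eq:dens}
\text{given its ray from $y$, the angle of $z$ has density at most } Cm/\rho .
\end{equation}

\medskip\noindent\emph{Step 2: active points and background.}
Assign two labels to each cell. Generate each of $X_3,\dots,X_n$ by giving it each label with probability $n^{-1/2}$, and no label otherwise. A labeled point is uniform in its cell. An unlabeled point has the residual density, which is still bounded below within $2r$ of the origin.

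W.o.p.\ every label occurs and at least $n/2$ points are unlabeled. Condition on such labels. Let $z_i,w_i$ be the first points with the two labels of $B_i$, and call these $2m$ points \emph{active}. The \emph{background} consists of all other observations except $x$; it includes $y$. The active points are independent, uniform in their cells, and independent of the background. Write $s_i,\phi_i$ for the angle and meridian of $z_i$, and $t_i$ for the angle of $w_i$.

Only directions matter for $\sigma_1$, so we treat its vertices as unit vectors. The letter $R$ denotes a set of $d-1$ background points. We say that $R$ \emph{crosses} $\phi_i$ at $s\in(0,\pi)$ if $-\theta(s,\phi_i)\in\cone R$. Almost surely this happens for at most one $s$. The crossing is \emph{square} if a unit normal of $\spn R$ is within $1/20$ of $\partial_s\theta(s,\phi_i)$. Let $\Phi_i(s)$ count the sets $R$ that cross $\phi_i$ at an angle at most $s$.

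Call $R$ \emph{stable for} a unit vector $w$ if
\[
|\det(w,R)|\ge\beta\qquad\text{and}\qquad|\det(u,\phi_0,R\setminus\{v\})|\ge\beta\quad\text{for all }v\in R .
\]
For some constant $\zeta\in(0,1/10)$, the following hold w.o.p.
\begin{enumerate}
\item[(B1)] For each $i$, every subinterval of $I_i$ of length $\ell\ge3n^{-3}$ contains at least $\lambda\ell$ square crossings of $\phi_i$.
\item[(B2)] For every unit vector $w$, at most $Cn^{d-1-2\zeta}$ sets $R$ are not stable for $w$.
\end{enumerate}

For (B1), fix $\phi_i$ and $s$. Project the unlabeled directions in the hemisphere around $-\theta(s,\phi_i)$ centrally onto the tangent hyperplane at that point. Cones become convex hulls, and the arc $-\theta([s,s+n^{-3}],\phi_i)$ becomes a segment. Apply Lemma~\ref{lem:cross} with $p=d-1\ge4$. Then take a union bound over $i$ and over $s$ in a grid of spacing $n^{-3}$.

For (B2), Definition~\ref{def:reg}(i) gives uniformly bounded one-dimensional marginal densities and $\P(|X|>t)\le Ct^{-a}$. So for every unit vector $\nu$ and $b\le1$,
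\[
\P(|\langle\nu,X\rangle|\le b|X|)\le\P(|X|>b^{-1/2})+\P(|\langle\nu,X\rangle|\le b^{1/2})\le Cb^{\min(a,1)/2}.
\]
Take $b=\beta^{1/d}$ and apply the VC inequality. For small $\zeta$, w.o.p.\ every hyperplane through the origin has at most $n^{1-2\zeta}$ sample directions within distance $\beta^{1/d}$. The absolute value of a determinant is the product of the distances from each vector to the span of its predecessors. If $R$ is unstable, one of its points is therefore within $\beta^{1/d}$ of a hyperplane determined by the preceding points together with $w$, or together with $u,\phi_0$. This proves (B2).

\medskip\noindent\emph{Step 3: the interaction of two active points.}
Write $\sigma_1=\sum_A\sigma_A$, where $\sigma_A$ counts the simplices containing the origin whose set of active vertices is exactly $A$. The set of angles $s_i$ for which a given simplex contains the origin is an interval, by convexity of cones. So, as a function of $s=(s_1,\dots,s_m)$, each $\sigma_A$ is $n^{d+1-|A|}$-simple. We claim that under (B2),
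\begin{equation}\label{eq:kink}
\sigma_{\{z_i,w_j\}}=|\Phi_i(s_i)-\Phi_i(t_j)|+e_{ij}(s_i),
\end{equation}
where $e_{ij}$ is $Cn^{d-1-2\zeta}$-simple.

Let $z=z_i$, $w=w_j$ and $\bar w=\theta(t_j,\phi_i)$, so that $|w-\bar w|\le2\eta$. The origin lies in $\conv(z,\bar w,R)$ exactly when $R$ crosses $\phi_i$ between $s_i$ and $t_j$. The number of such $R$ is the first term in \eqref{eq:kink}. By (B2), it is enough to show that for $R$ stable for $w$, replacing $\bar w$ by $w$ does not affect containment.

If $|s_i-t_j|\le\beta/2$, then $z$ and $\bar w$ are at distance less than $\beta$ from $w$, while $\dist(w,\spn R)\ge\beta$. All three lie strictly on one side of $\spn R$, and neither simplex contains the origin. If $|s_i-t_j|>\beta/2$, then for each $v\in R$,
\[
|\det(z,\bar w,R\setminus\{v\})|=|\sin(t_j-s_i)|\,|\det(u,\phi_i,R\setminus\{v\})|\ge\tfrac14\beta(\beta-\eta)>2\eta .
\]
Also $|\det(w,R)|>2\eta$. Exchanging $w$ and $\bar w$ changes a determinant of unit vectors by at most $2\eta$. So all corresponding $d\times d$ minors of $(z,w,R)$ and $(z,\bar w,R)$ have the same sign. These signs determine containment, which proves \eqref{eq:kink}.

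\medskip\noindent\emph{Step 4: decoupling.}
Let $Z=(z_i)$. Fix an integer $q$, and draw independent copies $W^0,\dots,W^q$ of $W=(w_i)$, with angles $t_i^b$. Keep $Z$ and the background the same for all copies. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
p(x,y)^{q+1}\le\P\big(\text{\eqref{eq:tie} holds for each of }W^0,\dots,W^q\big).
\end{equation}
Here $p(x,y)$ is also conditioned on the labels. Removing that conditioning will add only $O(n^{-A})$.

Let $\mathcal F$ consist of the background, the copies $W^b$, and the rays from $y$ through the $z_i$. Whether $y$ lies in a simplex depends only on the rays from $y$ through its vertices. So $\sigma_2$ is determined by $\mathcal F$ for each copy. The event in \eqref{eq:jensen} therefore implies that
\begin{equation}\label{eq:win}
\Psi_b(s):=\sigma_1(Z,W^b)-\sigma_1(Z,W^0)\in U_b\qquad(b=1,\dots,q),
\end{equation}
where the $U_b$ are intervals of length $4\epsilon n^{d+1}$ determined by $\mathcal F$.

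We now expand $\Psi_b$. Terms $\sigma_A$ with no $w$-vertex cancel, and terms with no $z$-vertex do not depend on $s$. For $j\ne i$ the sign of $s_i-t_j$ is fixed, so the dependence of $|\Phi_i(s_i)-\Phi_i(t_j)|$ on $s_i$ also cancels. What remains is
\begin{equation}\label{eq:psi}
\Psi_b(s)=\text{const}+\sum_{i=1}^m\Big(|\Phi_i(s_i)-\Phi_i(t_i^b)|-|\Phi_i(s_i)-\Phi_i(t_i^0)|\Big)+\text{errors}.
\end{equation}
The errors are the $e_{ij}$ and the $\sigma_A$ with $|A|\ge3$. Over all copies there are $\plog n$ of them, each $V$-simple with $V=Cn^{d-1-2\zeta}$. Apply Lemma~\ref{lem:lip} to this family, conditionally on the background, the copies $W^b$ and the meridians $\phi_i$. The sets $G_I$ are then determined by $\mathcal F$, and $Vn^\zeta\le\lambda$.

Say that index $i$ has \emph{type} $b\in[q]$ if $t_i^b<s_i<t_i^{b'}$ for all $b'\in\{0,\dots,q\}\setminus\{b\}$. On this range of $s_i$, the $i$th summand in \eqref{eq:psi} is $2\Phi_i(s_i)$ plus a constant for $\Psi_b$, and is constant for every other $\Psi_{b'}$.

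Call $s$ \emph{good} if there are indices $i_1,\dots,i_q$ of types $1,\dots,q$ with $s\in G_{\{i_1,\dots,i_q\}}$. The variables $s_i,t_i^0,\dots,t_i^q$ are i.i.d., so each type has probability $1/((q+1)(q+2))$, independently over $i$. W.o.p.\ each type occurs at least $c\log^2n$ times. By Lemma~\ref{lem:lip}(b), $s$ is then good w.o.p.

Now condition on $\mathcal F$, and assume (B1) and (B2). Fix $i_1,\dots,i_q$ and all other coordinates of $s$. Suppose $s'$ and $s''$ are both good with these indices and both satisfy \eqref{eq:win}. Choose $b$ with $|s'_{i_b}-s''_{i_b}|=\|s'-s''\|_\infty=:\ell$. If $\ell\ge3n^{-3}$, then (B1) and Lemma~\ref{lem:lip}(a) give
\[
4\epsilon n^{d+1}\ge|\Psi_b(s')-\Psi_b(s'')|\ge2\lambda\ell-\lambda\ell .
\]
Since $\epsilon\ge n^{-5}$, in every case $\ell\le\ell_0:=4\epsilon n^2(\log n)^{2d}$. Apply \eqref{eq:dens} and a union bound over the at most $m^q$ choices of indices. The conditional probability that $s$ is good and satisfies \eqref{eq:win} is then at most $\vartheta^q$, where $\vartheta=Cm^2\ell_0/\rho\ge n^{-3}$.

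By \eqref{eq:jensen}, $p(x,y)^{q+1}\le\vartheta^q+O(n^{-A})$ for every $A$. Therefore
\[
p(x,y)\le2\vartheta\,n^{3/(q+1)}\le\rho^{-1}\epsilon\,n^{2+3/(q+1)}\plog n .
\]
Choose $q$ with $3/(q+1)<\gamma$ and integrate over $x,y$. Since $f$ is bounded, $\E|X_1-X_2|^{-1}<\infty$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

Every halfspace bounded by a hyperplane through the center $o$ has mass $1/2$. Hence $o\in\Omega$, and we may enlarge $K$ so that it is convex and contains $o$.

The \emph{excess} of a hyperplane is the number of observations on the side of $o$ minus the number on the other side. Put $M=\sqrt n\log n$. The density is bounded below near $o$ and has bounded marginals. So w.o.p.\ every hyperplane at distance $\Delta\le\operatorname{diam}K$ from $o$ satisfies
\begin{equation}\label{eq:excess}
cn\Delta-M\le\text{excess}\le Cn\Delta+M,
\end{equation}
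even after $O(m)$ observations are added or removed.

Both $X_1$ and $X_2$ are within $n^{-1/3}$ of $o$ with probability $O(n^{-2d/3})=O(\epsilon)$. By exchangeability, at the cost of a factor of two we may restrict to the event
\[
\mathcal A=\{X_1,X_2\in K,\ h\ge n^{-1/3}\},\qquad\text{where } h=|X_1-o|.
\]
As before, $\rho=|X_1-X_2|$. We move $X_1$ to reach the scale $1/n$, and then move other points to go below it.

\medskip\noindent\emph{Coarse scale.}
We claim that for $\epsilon'\ge1/n$,
\begin{equation}\label{eq:coarse}
\E\Big[\frac1{h\rho}\,\mathbf 1\{\mathcal A,\ |\sigma_1-\sigma_2|\le\epsilon'n^{d+1}\}\Big]\le\epsilon'\plog n .
\end{equation}
Fix $X_2=y$ and a unit vector $\omega$. Let $F(h)$ be the value of $\sigma_1-\sigma_2$ when $X_1=o+h\omega\in K$. As $h$ grows, each time $X_1$ passes through the convex hull of $d$ other observations, $\sigma_1$ falls by the excess of their hyperplane.

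We use the Lov\'asz lemma \citep{Lov,Wel}: for each $j$, a generic line meets $O(n^{d-1})$ of the $(d-1)$-simplices spanned by $n$ points in general position that have exactly $j$ of the points on one side. By \eqref{eq:excess}, a negative excess is at least $-M$. So the negative excesses along the line total $O(M^2n^{d-1})=O(n^d\log^2n)$ in absolute value.

Apply Lemma~\ref{lem:cross} with $p=d$ to consecutive segments of length $1/n$ along the ray. The hyperplanes it supplies beyond $h\ge n^{-1/3}$ are at distance at least $h/2$ from $o$, so they have excess at least $cnh$. Finally, moving $X_1$ changes $\sigma_2$ by at most $n^d$. Hence w.o.p., whenever $h\ge n^{-1/3}$ and $h'-h\ge3/n$,
\[
F(h)-F(h')\ge\frac{h(h'-h)n^{d+1}}{\plog n}-Cn^d\log^2n .
\]

The set $\mathcal H=\{h\ge n^{-1/3}:|F(h)|\le\epsilon'n^{d+1}\}$ therefore meets each interval $[h,2h]$ in a set of diameter at most $h^{-1}\epsilon'\plog n$. It follows that $\int_{\mathcal H}h^{d-2}\,dh\le\epsilon'\plog n$. Now integrate over $X_1$ in polar coordinates about $o$, using $\rho\ge\dist(y,o+\R\omega)$. Since
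\[
\int\frac{d\omega}{\dist(y,o+\R\omega)}=\frac C{|y-o|}\qquad\text{and}\qquad\E|X_2-o|^{-1}<\infty,
\]
we obtain \eqref{eq:coarse}. As $h\rho$ is bounded on $\mathcal A$, this already proves the theorem for $\epsilon\ge1/n$.

\medskip\noindent\emph{Fine scale.}
Let $\epsilon<1/n$. Condition on $x,y$ and use Steps 1 and 2 of the previous proof, now counting the $w_i$ as background. Let $w$ be the direction of $o$ as seen from $x$, and choose $\phi_0$ so that $w=\theta(t,\phi_0)$ with $t\in[0,\pi]$. Let $s_0$ be whichever of $\pi/3$ and $2\pi/3$ is farther from $t$. On the cells, $t-s$ then has a fixed sign and $|\sin(t-s)|\ge0.4$.

The count $\sigma_{\{z_i\}}$ is the number of cones on $d$ background points that contain $-\theta(s_i,\phi_i)$. Move $s_i$ away from $t$. When it passes the crossing of a set $R$, the vector $-\theta(s_i,\phi_i)$ enters the side of $\spn R$ containing $\bar w=\theta(t,\phi_i)$. So the count changes by the number of background points on that side minus the number on the other.

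The hyperplane $\spn R$ is at distance $h\dist(w,\spn R)$ from $o$, and $|w-\bar w|\le\eta$. From \eqref{eq:excess} we get the following.
\begin{itemize}
\item If $\dist(w,\spn R)\ge\beta$, the change equals the excess, and is positive because $cnh\beta>M$.
\item For a square crossing, $\dist(w,\spn R)\ge1/4$, and the change is at least $cnh$.
\item By (B2), at most $Cn^{d-1-2\zeta}$ sets have $\dist(w,\spn R)<\beta$. Each changes the count by at most $Cnh$ in absolute value.
\end{itemize}

Treat the changes of the last kind, and the terms $\sigma_A$ with $|A|\ge2$, as errors. They are $V$-simple with $V=Chn^{d-2\zeta}$. By (B1), the rest of $\sigma_1$ is monotone in $s_i$ and changes by at least $cnh\lambda\ell$ over any interval of length $\ell\ge3n^{-3}$. Note that $Vn^\zeta=o(nh\lambda)$.

By Lemma~\ref{lem:lip}, w.o.p.\ $s\in G_{\{i\}}$ for some $i$. Condition on the background and on the rays from $y$ through the $z_i$, which fixes $\sigma_2$. With the other coordinates fixed too, the values of $s_i$ that satisfy both $s\in G_{\{i\}}$ and \eqref{eq:tie} form a set of diameter at most $C\epsilon n^d/(h\lambda)$. By \eqref{eq:dens} and a union bound over $i$, this event has conditional probability at most $(h\rho)^{-1}\epsilon n\plog n$.

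Moving all the $z_i$ changes $\sigma_1$ by at most $mn^d$. So this conditional probability is zero unless $|\sigma_1-\sigma_2|\le2mn^d$ for every $s$. Consequently
\[
p(x,y)\le\frac{\epsilon n\plog n}{h\rho}\;\P\big(|\sigma_1-\sigma_2|\le2mn^d\,\big|\,x,y\big)+O(n^{-3}).
\]
Integrate over $\mathcal A$ and apply \eqref{eq:coarse} with $\epsilon'=2m/n$. This gives $\epsilon\plog n$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build an input in which $\Omega(n)$ points have almost the same depth. Each of them can be made the unique median by reversing any one of $\Omega(n^{d-1})$ orientations. Below, $J$ is a large constant depending on $d$, then $B$ is a large constant depending on $J$, and $N\to\infty$.

\medskip\noindent\emph{Step 1: anchors.}
Take distinct hyperplanes $H^+,H^-$ through the origin, each with a chosen positive side. In $H^\pm$ take a set $\Gamma^\pm$ of $d$ unit vectors forming a simplex with the origin in its relative interior. Let $q_0,\dots,q_d$ be the vertices of a regular simplex inscribed in the unit sphere, none on $H^\pm$. Add the following \emph{ballast} points on the unit sphere:
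\begin{itemize}
\item $J$ points near each of $\pm q_0,\dots,\pm q_d$;
\item $4J$ points on the positive side of $H^+$ and the negative side of $H^-$;
\item $2J$ points on the positive side of both.
\end{itemize}
The number of ballast points on the positive side minus the number on the negative side is $6J$ for $H^+$ and $-2J$ for $H^-$.

The \emph{anchors} are the origin, the points of $\Gamma^\pm$ and the ballast points. Choose them generically, so that the only affinely dependent sets of at most $d+1$ anchors are $\{0\}\cup\Gamma^+$ and $\{0\}\cup\Gamma^-$.

\medskip\noindent\emph{Step 2: clusters.}
Replace each anchor $p$ by a cluster of points
\[
p+\sum_{j=1}^d(\xi t)^jv_{p,j},
\]
where the \emph{parameter} $t$ runs over a finite set and $\xi>0$ is sufficiently small. The vectors $v_{p,j}$ are generic, with $v_{0,1}$ on the positive side of both hyperplanes. The points of the central cluster are the \emph{candidates}, and we name them by their parameters $a_1<\dots<a_L$. A \emph{positive} or \emph{negative transversal} $T$ has one point in each cluster of $\Gamma^+$ or $\Gamma^-$, respectively. Let $s(T)$ be the sum of its parameters.

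In homogeneous coordinates, the wedge product of $j\le d+1$ points of one cluster, with parameters $t_1,\dots,t_j$, is
\[
\xi^{j(j-1)/2}\prod_{i<i'}(t_{i'}-t_i)\,\Big((p,1)\wedge(v_{p,1},0)\wedge\dots\wedge(v_{p,j-1},0)+O(\xi)\Big).
\]
So the orientation of $d+1$ points is nonzero and depends only on their clusters and on their order within each cluster. The one exception is a candidate $a_k$ together with a transversal $T$. There the determinant is $\xi$ times a linear form in the $d+1$ parameters, plus $O(\xi^2)$, and all coefficients of the form are nonzero. Rescale $v_{p,1}$ for $p\in\Gamma^\pm$ so that $a_k$ is on the positive side of $T$ when $a_k>s(T)$, and on the negative side when $a_k<s(T)$. If $a_k\ne s(T)$ throughout, the data are in general position.

Each ballast cluster has $N$ points. The other clusters will have at most $C_0N$ points in total, where $C_0$ depends only on $d$. Take $J>10C_0$, so that $n\le(2d+9)JN$. Padding one ballast cluster by $O(1)$ points gives every large value of $n$ and affects none of the estimates.

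Each candidate lies in at least $(JN)^{d+1}$ simplices. Every anchor other than the origin is an extreme point of the set of anchors. A point of its cluster therefore lies only in simplices with a vertex in that cluster, so its count $\sigma$ is at most $C_0Nn^d$. For large $J$, the candidates are thus deeper than all other points.

\medskip\noindent\emph{Step 3: depths of the candidates.}
Fix the order of the parameters within each cluster. The walls $a_k=s(T)$ cut the resulting convex parameter space into chambers, and each chamber determines all orientations. Crossing one wall reverses one orientation. At that moment $a_k$ passes through the relative interior of $\conv T$, and no other containment changes.

As $a_k$ passes to the positive side, its count rises by $\omega_k(T)$, the number of other points on the positive side of $T$ minus the number on the negative side. At the wall, another candidate $a_j$ is on the positive side exactly when $j>k$. Hence $\omega_k(T)$ depends only on $k$ and $T$, and $\omega_{k+1}(T)=\omega_k(T)-2$. The ballast gives
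\[
\frac{\omega_k(T)}{JN}\in
\begin{cases}
[5.9,\,6.1]&\text{if $T$ is positive},\\
[-2.1,\,-1.9]&\text{if $T$ is negative}.
\end{cases}
\]
Following a generic path from the chamber in which every $s(T)$ exceeds $a_L$, we find
\begin{equation}\label{eq:formula}
\sigma(a_k)=c_k+\sum_{T:\ s(T)<a_k}\omega_k(T),
\end{equation}
where $c_k$ is the count in that chamber. In that chamber, a simplex using neither $a_k$ nor $a_{k+1}$ contains both or neither. So $|c_{k+1}-c_k|\le n^d$.

The negative transversals serve to adjust the depths. For $i<d$, give the $i$th cluster of $\Gamma^-$ the parameters $jN^{-i-2}$, $0\le j<N$. Give the last cluster $4N$ parameters that we are free to place. Each of them starts a \emph{window}, of length less than $N^{-2}$, containing $N^{d-1}$ distinct values $s(T)$. As long as the windows are disjoint, the negative transversals have a fixed order $T_1,\dots,T_{4N^d}$.

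Given integers $0\le\ell_1\le\dots\le\ell_L\le4N^d$ with $\ell_{k+1}-\ell_k\ge N^{d-1}$, and candidates at least $1/2$ apart, we can place the windows so that exactly $T_1,\dots,T_{\ell_k}$ have $s(T)<a_k$. Indeed, no window needs to be cut by two candidates, and the windows have total length less than $4/N$.

\begin{proof}[Proof of part (a)]
Give the first $d-1$ clusters of $\Gamma^+$ the parameters $0,\dots,N-1$, and the last one $-dN,\dots,N$. Each integer in $[0,N]$ then equals $s(T)$ for exactly $N^{d-1}$ positive transversals. Take $L=\lfloor N/B\rfloor$ candidates
\[
a_k=kB-\frac12+\frac1{4d},
\]
with $B$ an integer.

Let $F_k(\ell)$ be the value of \eqref{eq:formula} when $\ell$ negative transversals lie below $a_k$. It decreases in $\ell$ by steps between $1.9JN$ and $2.1JN$. Passing from $k$ to $k+1$ adds $BN^{d-1}$ positive transversals and changes the other terms by at most $3n^d$ in total. So for large $B$,
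\[
5.8\,JBN^d\le F_{k+1}(\ell)-F_k(\ell)\le6.2\,JBN^d .
\]
Put $\Lambda=F_1(0)$, and let $\ell_k$ be the least $\ell$ with $F_k(\ell)\le\Lambda$. The upper bound shows that $\ell_k$ exists and is less than $4N^d$. The lower bound shows that $\ell_{k+1}-\ell_k\ge N^{d-1}$. Placing the windows accordingly gives the \emph{base input}, in which
\[
\Lambda-2.1JN<\sigma(a_k)\le\Lambda\qquad\text{for all }k .
\]

Now take a candidate $a_k$ and a positive transversal $T$ with $s(T)=kB$. Lower each parameter of $T$ by $1/(2d)$. This preserves the order within clusters. The sum $s(T)$ falls by $1/2$ and passes $a_k$. Every other sum falls by at most $1/2-1/(2d)$ and passes no candidate. So the new input differs from the base input in exactly one orientation, that of $\{a_k\}\cup T$. The count $\sigma(a_k)$ rises by at least $5.9JN$ and no other count changes. Hence $a_k$ is now the unique simplicial median.

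With the same random bits, an algorithm runs identically on the two inputs unless it tests $\{a_k\}\cup T$. On the base input, a median algorithm must therefore satisfy
\[
\P(\text{tests }\{a_k\}\cup T)+\P(\text{outputs }a_k)\ge\tfrac23 .
\]
Summing over the $LN^{d-1}$ pairs $(k,T)$, its expected number of tests is at least $(2L/3-1)N^{d-1}=\Omega(n^d)$.

For a single depth, fix $k=1$. Each of the $N^{d-1}$ modifications changes the answer. Each must therefore be tested with probability at least $1/3$ on the base input, which gives $\Omega(n^{d-1})$.
\end{proof}

\begin{proof}[Proof of part (b)]
In the $d$-SUM problem we are given sets $A_1,\dots,A_d$, each of $N$ integers in $[-U,U]$ with $U=N^{O(d)}$. We must decide whether some choice of one element from each sums to zero. Under the hypothesis, no constant $C$ allows time $O_d(N^C)$ for all $d$ \citep{PW}.

Let $M_1=\dots=M_{d-1}=3dU$, and choose $M_d$ so that $\sum_iM_i=-1/2$. Give the $i$th cluster of $\Gamma^+$ the parameters
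\[
A_i\cup\{M_i+jN^{-2}:0\le j<N\}.
\]
The positive transversals with $s(T)\in[-3/4,1/4]$ are then the solutions of $d$-SUM, together with $N^d$ transversals with sums in $[-1/2,-1/2+d/N)$.

Use two candidates, $a_1=-3/4$ and $a_2=-1/4$. Place $\ell$ negative transversals between them and the rest above $a_2$. Let $g(\ell)=\sigma(a_2)-\sigma(a_1)$. By \eqref{eq:formula}, $g(0)$ lies between $5.8JN^{d+1}$ and $6.2JN^{d+1}$, so $g(0)>0>g(4N^d-1)$.

Binary search with a median algorithm, amplified by majority vote, finds $\ell<4N^d$ with $g(\ell-1)\ge0\ge g(\ell)$. Thus $-4.2JN\le g(\ell+1)<0$. Now move $a_2$ to $1/4$, and place $\ell+1$ negative transversals between the candidates. Each solution of $d$-SUM adds at least $5.9JN$ to $g(\ell+1)$, and nothing else changes. So $a_2$ is the median if and only if a solution exists.

The anchors and vectors can be chosen rational, and all parameters can have $O_d(\log N)$ bits. The leading coefficients in Step 2 are then at least $N^{-O_d(1)}$ in absolute value, so $\xi=N^{-O_d(1)}$ suffices. We have solved $d$-SUM with $\plog N$ median computations on $O_d(N)$ points, which proves (b).
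\end{proof}

\end{document}
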